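# NONPARAMETRIC IDENTIFICATION IN HETEROGENEOUS RENEWAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Many stationary renewal processes are each seen through one window of fixed length, and each runs at its own unrecorded speed. The baseline lifetime distribution $F$ and the distribution $G$ of the speeds are both unknown. Assuming only that $F$ has mean one and allows arbitrarily short lifetimes, we show that the law of one window determines $F$ as far as the fastest processes can reach. For unbounded speeds this is the whole half-line, however short the window. The law also determines $G$, with exactly one class of exceptions: some $G$ is undetermined if and only if $F(x)=\Phi(x^\beta)$, where $\beta\ge1$ and $\Phi$ is an even entire function of exponential type. Outside this class, and for unbounded speeds, a minimum distance estimator of both distributions is consistent.

## 1. Introduction

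We ask whether a lifetime distribution can be learned from short records of many renewal processes that are not identically distributed. Vardi (1982) derived the nonparametric maximum likelihood estimator for identical stationary processes observed through windows, and Soon and Woodroofe (1996) treated continuous time and proved consistency. See Gill and Keiding (2010) for a survey. One of Vardi's applications concerns vehicles, which cover different mileages in the same period. If the mileages are not recorded, each process runs at an unknown speed, and differences between processes can be mistaken for properties of the lifetimes. For instance, pooled exponential lifetimes show a decreasing failure rate (Proschan, 1963).

Earlier work separates the two effects in three main ways.

- The first gives the heterogeneity a parametric law (Follmann and Goldberg, 1988; Aalen and Husebye, 1991; Peña et al., 2001; Lindqvist et al., 2003).
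- The second lets it multiply the hazard, so that its law enters through a Laplace transform (Elbers and Ridder, 1982; Heckman and Singer, 1984; Honoré, 1993). A change of speed has this form only for Weibull lifetimes.
- The third applies Kotlarski's (1967) lemma, or an extension of it (Evdokimov and White, 2012), to the logarithms of repeated lifetimes. This needs their entire joint law. A window shows that law only where the lifetimes have a small enough sum.

In this paper we solve the identification problem for window data without covariates, smoothness assumptions, or moment conditions on the speeds. Section 2 states the result and describes the exceptional lifetime distributions, for which two populations with mutually singular speed distributions can produce the same data. Section 3 proves that there are no other exceptions, provided arbitrarily short lifetimes can occur. The main step is a completeness theorem for products of dilates of a distribution function. Section 4 gives a consistent estimator and shows that the model itself can be checked up to half the window length. Section 5 describes some applications.

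## 2. The problem and the result

### 2.1 The data and their law

Let $F$ and $G$ be distributions on $(0,\infty)$; either may have atoms. Each of $K$ independent processes receives an unobserved speed $\theta$ from $G$. Given $\theta$, it is a stationary renewal process whose lifetimes have distribution function $F(\theta x)$. A common scale factor can be passed between $F$ and $G$, so we fix the mean of $F$ at one. Then $\theta$ is the failure rate of the process. We observe the failure times in $(0,b]$, and we write

$$F_e(t)=\int_0^t\{1-F(x)\}\,dx,\qquad \tau=\sup\operatorname{supp}G\le\infty .$$

Let $Y$ be the time of the first failure and $X_1,X_2,\dots$ the subsequent lifetimes. For $k\ge0$ and positive arguments with $y+x_1+\dots+x_k<b$, the event $\{Y\le y,\ X_1\le x_1,\dots,X_k\le x_k\}$ is observable. Its probability is

$$p_{F,G}(y,x_1,\dots,x_k)=\int F_e(\theta y)\prod_{i=1}^kF(\theta x_i)\,G(d\theta).\tag{2.1}$$

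These probabilities give the law of the first $k+1$ failure times on the event that all of them precede $b$. Knowing $p_{F,G}$ is therefore the same as knowing the law of the window.

We say that $F$ has a *dead time* if $F(x)=0$ for some $x>0$.

### 2.2 The exceptional distributions

Call $F$ *exceptional* if

$$F(x)=\Phi(x^\beta),\qquad x>0,\tag{2.2}$$

where $\beta\ge1$ and $\Phi$ is an even entire function with $|\Phi(z)|\le Ce^{T|z|}$ for some $C$ and $T$. This property is unaffected by a change of scale.

**EXAMPLE 1.** The density $\sin^4x/(x^3\log2)$ on $(0,\infty)$ has a finite mean. It is the restriction of an odd entire function of exponential type, so its distribution is exceptional, with $\beta=1$.

**EXAMPLE 2.** An exceptional $F$ is an everywhere convergent series in powers of $x^{2\beta}$. This excludes:

- every $F$ that is not real analytic;
- the lognormal and inverse Gaussian laws, which vanish to infinite order at zero;
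- the gamma laws, whose series have exponents one unit apart.

The Weibull laws are also excluded, since $1-\exp(-z^{2j})$ is not of exponential type.

**EXAMPLE 3.** Suppose that $F(x_0)=0$ and $b\tau\le x_0$. Then (2.1) equals $y\int\theta\,G(d\theta)$ for $k=0$ and vanishes for $k\ge1$. Thus a dead time can hide everything about $G$ except its mean.

**LEMMA 2.1.** *If $F$ is exceptional, then for every $b$ there are mutually singular distributions $G$ and $G_1$, with all moments finite, such that $p_{F,G}=p_{F,G_1}$.*

**PROOF.** Consider the real even Schwartz functions whose Fourier transforms vanish on a neighborhood of $[-Tb^\beta,Tb^\beta]$. This space is infinite dimensional, so it contains a $g\ne0$ with

$$g(0)=0,\qquad\int_0^\infty v^{-1/\beta}g(v)\,dv=0.$$

Transport the measure $v^{-1/\beta}g(v)\,dv$ by $\theta=v^{1/\beta}$. Its positive and negative parts have the same finite mass. Normalize them to get $G$ and $G_1$.

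If $\sum x_i\le b$, then $v\mapsto\prod\Phi(vx_i^\beta)$ is even, bounded on the real line, and entire of type at most $T\sum x_i^\beta\le Tb^\beta$. By the Paley–Wiener–Schwartz theorem it is orthogonal to $g$ on the line, and hence, by evenness, on the half-line. Thus

$$\int\theta\prod_i F(\theta x_i)\,(G-G_1)(d\theta)=0,$$

the empty product included. Now substitute $F_e(\theta y)=\theta\int_0^y\{1-F(\theta x)\}\,dx$ in (2.1). ∎

### 2.3 The identification theorem

**THEOREM 1.** *Let $F$ have mean one and no dead time, and let $G$ and $b>0$ be arbitrary. Suppose that $(F_1,G_1)$ gives the same law to the window, where $F_1$ has mean one and is otherwise arbitrary. Then:*

(i) *$\sup\operatorname{supp}G_1=\tau$, and $F_1=F$ on $[0,b\tau)$.*

(ii) *If $\tau<\infty$, or if $F$ is not exceptional, then $G_1=G$.*

Together with Example 3 and Lemma 2.1 this gives an exact criterion.

**COROLLARY.** *Fix $b>0$ and a distribution $F$ of mean one. The law of the window under $(F,G)$ determines $G$, for every $G$, if and only if $F$ has no dead time and is not exceptional. The criterion is the same whether $F$ is known or unknown.*

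**REMARK.** The range in (i) cannot be enlarged in general, because (2.1) involves $F$ only on $[0,b\tau)$. Vardi (1982, Section 4.2) observed that the mean lifetime of identical processes can be estimated from bounded windows. Part (ii) identifies the whole distribution of the individual mean lifetimes $1/\theta$.

## 3. Proof of Theorem 1

We begin with three classical facts. Constants denoted by $C$ may change from line to line.

**FACT 1** (Jackson's theorem; Ingham, 1934).

(a) If $g$ has Lipschitz constant $L$ on $[0,\pi/2]$, there is a polynomial $P$ of degree at most $n$ with $|g(\omega)-P(\sin^2\omega)|\le CL/n$.

(b) There is a real continuous $\psi\not\equiv0$, supported in $[1/4,3/4]$, whose uniform distance on $[0,1]$ from the polynomials of degree $n$ is $O(e^{-n^\rho})$ for every $\rho<1$.

For (b), Ingham's theorem gives a function with small support about $\pi/4$ and Fourier transform $O(e^{-|t|/\log^2|t|})$. Extend it evenly with period $\pi$, call the result $\psi(\sin^2\omega)$, and truncate its Fourier series.

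**FACT 2** (Carleman's formula; Titchmarsh, 1939, Section 3.7). If $f\not\equiv0$ is analytic in $\operatorname{Re}s\ge0$ and bounded on the imaginary axis, then as $R\to\infty$,

$$\sum\Big(1-\frac{|z|^2}{R^2}\Big)\operatorname{Re}\frac1z\le\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|f(Re^{i\phi})|\cos\phi\,d\phi+O(1).$$

The sum is over the zeros with $\operatorname{Re}z>0$ and $1<|z|<R$, counted with multiplicity.

**FACT 3** (Nevanlinna's factorization; de Branges, 1968, Chapter 1). Let $f\not\equiv0$ be analytic on a closed half-plane. It is of *bounded type*, that is, a ratio of two bounded analytic functions in the open half-plane, if and only if the following hold:

- its zeros satisfy the Blaschke condition;
- $\log|f|$ is Poisson integrable on the boundary;
- $\log|f|=\log|B|+U+cd$, where $B$ is the Blaschke product, $U$ is the Poisson integral of $\log|f|$, $d$ is the distance to the boundary, and $c$ is real.

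In particular, if $f$ is analytic and of bounded type in $\operatorname{Re}s\ge1$ and is $O(|s|^q)$ on the boundary, then $|f(s)|\le C|s|^qT^{\operatorname{Re}s}$ throughout, for some $T$.

We also need the following complement, which is proved in the Appendix.

**LEMMA 3.1.** *If $f$ satisfies the first two conditions in Fact 3, and $\log|f(s)|\le C(1+|s|^{3/2})$, then $f$ is of bounded type.*

### The auxiliary problem

Call a finite signed measure $\nu\neq0$ on $(0,\infty)$ an *annihilator* of $F$ if, for some $\delta>0$,

$$\int\prod_{i=1}^kF(\theta x_i)\,\nu(d\theta)=0\quad\text{whenever } k\ge0,\ x_i>0,\ \sum x_i\le\delta.\tag{3.1}$$

Without the bound on $\sum x_i$, the products would span an algebra that separates points, and there would be no annihilator. The bound is what the window imposes.

**THEOREM 2.** *If $F$ has no dead time and has an annihilator $\nu$, then $F$ is exceptional and $\nu$ has unbounded support.*

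We shall continue the Mellin transform of $F$ to a half-plane and show that every sum of its poles is a zero of the transform of an annihilator. There is room for so many zeros only if the poles lie in one arithmetic progression.

Some of the tools are borrowed. Dividing a transform by its zeros comes from the theory of mean-periodic functions (Schwartz, 1947). Counting zeros against the growth of the gamma function goes back to Fuchs (1946). Kwaśnicki (2020) uses Nevanlinna's factorization in a related uniqueness problem on a half-line.

In Lemmas 3.2–3.4, $F$ is assumed to have an annihilator $\nu$.

**LEMMA 3.2.** *$F(x)=O(x^2)$ as $x\downarrow0$.*

**PROOF.** Suppose not, and put $\omega(x)=\arcsin\sqrt{F(x)}$. Fix $0<a<a'$ and let $d(x)=\omega(a'x)-\omega(ax)$. If $d(x)$ were $O(x)$, summation along a geometric sequence of ratio $a/a'$ would give $\omega(x)=O(x)$. Hence $d(x)/x\to\infty$ along some sequence $x\downarrow0$.

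For such $x$, let $g$ equal one up to $\omega(ax)$, zero from $\omega(a'x)$ on, and be linear in between. Take $n=\lfloor\delta/x\rfloor$. By Fact 1(a), $g(\omega(\theta x))$ is within $C/\{n\,d(x)\}\to0$ of a polynomial of degree $n$ in $F(\theta x)$, uniformly in $\theta$. That polynomial has $\nu$-integral zero by (3.1). Therefore

$$|\nu((0,a])|\le|\nu|((a,a')).$$

Letting $a'\downarrow a$ gives $\nu=0$, a contradiction. ∎

**LEMMA 3.3.** *There is an annihilator, with $\delta=1$, whose density is $O(e^{-\theta^\rho})$ as $\theta\to\infty$ for every $\rho<1$. It has bounded support if $\nu$ does.*

**PROOF.** The function $A(\theta)=2\int_{1/2}^1F(\theta x)\,dx$ is continuous and increases from zero to one. With $\psi$ as in Fact 1(b), the function $w=\psi\circ A$ is therefore continuous, nonzero, and compactly supported in $(0,\infty)$. By (3.1), polynomials in $A(\theta/r)$ of degree at most $\delta r$ have $\nu$-integral zero. Hence

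$$\nu_1(dr)=\Big\{\int w(\theta/r)\,\nu(d\theta)\Big\}\frac{dr}r$$

has the stated decay.

The measure $\nu_1$ is finite, and for bounded $u$,

$$\int u\,d\nu_1=\int w(v)\int u(\theta/v)\,\nu(d\theta)\,\frac{dv}v .$$

So $\nu_1$ satisfies (3.1) with a new $\delta$, and has bounded support if $\nu$ does. Taking $u(\theta)=\theta^{it}$ shows that its Mellin transform is that of $\nu$ multiplied by a nonzero entire function. Thus $\nu_1\ne0$. A dilation makes $\delta=1$. ∎

From now on $\nu$ is the annihilator of Lemma 3.3. Put

$$N(s)=\int\theta^s\,\nu(d\theta).$$

This function is analytic in $\operatorname{Re}s>0$ and is not identically zero. For every $\rho<1$,

$$|N(s)|\le C_\rho\,\Gamma(1+\operatorname{Re}s/\rho).\tag{3.2}$$

Apply Fact 2 to $N(1+s)$. Stirling's formula and $\int_{-\pi/2}^{\pi/2}\cos^2\phi\,d\phi=\pi/2$ give

$$\sum_{N(1+z)=0}\Big(1-\frac{|z|^2}{R^2}\Big)\operatorname{Re}\frac1z\le\Big\{\frac12+o(1)\Big\}\log R,\tag{3.3}$$

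with the range of summation as in Fact 2. If $\nu$ has bounded support, the right side can be replaced by $O(1)$.

The function $h(t)=\int F(t\theta)\,\nu(d\theta)$ is bounded and vanishes on $(0,1]$. Define

$$M(s)=\int_0^\infty F(x)x^{-s-1}dx,\qquad H(s)=\int_1^\infty h(t)t^{-s-1}dt .$$

By Lemma 3.2 the first integral converges for $0<\operatorname{Re}s<2$. The second is analytic in $\operatorname{Re}s>0$ and bounded in $\operatorname{Re}s\ge1$. Fubini's theorem gives

$$H=MN\tag{3.4}$$

in the strip. Thus $H\not\equiv0$, and $M=H/N$ continues meromorphically to $\operatorname{Re}s>0$. All its poles there have real part at least two.

**LEMMA 3.4.** *If $M$ has a pole in $\operatorname{Re}s>0$, then $\nu$ has unbounded support, and there is a $\beta\ge1$ with the following properties. All these poles are simple and are integer multiples of $2\beta$, and $N(2k\beta)=0$ for all large integers $k$.*

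**PROOF.** *Step A: isolating a pole.* Let $\mathcal K$ be the class of complex measures $\kappa$ with $\int\theta^n|\kappa|(d\theta)<\infty$ for all $n\ge0$. Write $h_\kappa(t)=\int F(t\theta)\,\kappa(d\theta)$.

Suppose that $\kappa\in\mathcal K$, $\operatorname{Re}\lambda>0$ and $\int\theta^\lambda\kappa(d\theta)=0$. Let $\kappa^*$ have the density

$$\theta^{-\lambda-1}\int_{(\theta,\infty)}r^\lambda\kappa(dr)=-\theta^{-\lambda-1}\int_{(0,\theta]}r^\lambda\kappa(dr).$$

The second expression shows that $\kappa^*$ is finite. The first shows that its moments of order greater than $\operatorname{Re}\lambda$ are finite, and that its Mellin transform is that of $\kappa$ divided by $s-\lambda$. Thus $\kappa^*\in\mathcal K$. The second expression also gives

$$h_{\kappa^*}(t)=-t^\lambda\int_t^\infty h_\kappa(r)r^{-\lambda-1}dr.\tag{3.5}$$

Now let $\lambda$ be a pole of $M$, and let $H$ vanish there to order $m\ge0$. Then $N$ vanishes there to order at least $m+1$, so the operation can be applied $m+1$ times to $\nu$.

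By (3.5) and induction, the first $m$ applications give functions that vanish on $(0,1]$ and have transforms $H(s)/(s-\lambda)^j$, $1\le j\le m$. The next gives a nonzero multiple of $t^\lambda$ on $(0,1]$. If the pole is multiple, one more application is possible, and it gives $t^\lambda(c\log t+c')$ on $(0,1]$ with $c\ne0$.

Hence some $h_\kappa$, $\kappa\in\mathcal K$, equals $t^\lambda$ on $(0,1]$. For a multiple pole another equals $t^\lambda\log t$ there.

*Step B: adding poles.* Let $u=h_{\kappa_1}\cdots h_{\kappa_k}$ be a product of such functions. It is bounded and equals $t^\Lambda\log^jt$ on $(0,1]$, where $\Lambda$ is the sum of the poles used and $j$ is the number of logarithmic factors. We have

$$\int u(t\theta)\,\nu(d\theta)=\int\Big\{\int\prod_iF(t\theta x_i)\,\nu(d\theta)\Big\}\prod_i\kappa_i(dx_i).$$

The inner integral vanishes unless $\sum x_i>1/t$. The whole expression is therefore $O(t^n)$ as $t\downarrow0$, for every $n$. Since $\nu\in\mathcal K$, the left side also equals

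$$t^\Lambda\int\theta^\Lambda(\log t+\log\theta)^j\,\nu(d\theta)+O(t^n).$$

The polynomial in $\log t$ must vanish identically, so $N^{(j)}(\Lambda)=0$. Thus $N$ vanishes at every finite sum of poles, repetitions allowed. If $\lambda$ is a multiple pole, $N$ vanishes to order greater than $k$ at $k\lambda$.

*Step C: counting.* A multiple pole would make the left side of (3.3) grow at least linearly in $R$. So would two poles $\lambda,\lambda'$ whose ratio is not rational. Indeed, the $n^2$ points $j\lambda+k\lambda'$, $1\le j,k\le n$, would be distinct, and for $R$ a large fixed multiple of $n$ each would contribute at least $c/n$. Since the poles are symmetric under conjugation, they are all simple, real and commensurable.

Take a finite set of poles, and let $\gamma$ be the largest number of which they are all integer multiples. Their sums include all large multiples of $\gamma$. These contribute $\gamma^{-1}\log R+O(1)$ to (3.3). Hence $\nu$ has unbounded support and $\gamma\ge2$.

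Adding a pole to the set either leaves $\gamma$ unchanged or at least halves it. So one value $\gamma=2\beta$ serves for all the poles. ∎

**PROOF OF THEOREM 2.** If $M$ has poles, put

$$J(s)=\Gamma(1+s/\beta)\sin\frac{\pi s}{2\beta},\qquad q=\frac1\beta+\frac12 ,$$

and let $P$ be a nonzero polynomial that vanishes at the finitely many points $2k\beta$, $k\ge1$, where $N$ does not. If $M$ has no poles, put $J=P=1$ and $q=0$.

In either case the functions

$$Q(s)=sM(s)J(s),\qquad L(s)=P(s)N(s)/J(s)$$

are analytic in $\operatorname{Re}s\ge1$. By (3.4) their product is $sPH$, which is of bounded type. So the zeros of $L$ satisfy the Blaschke condition.

On the line $\operatorname{Re}s=1$ we have $|J(s)|\asymp|s|^q$, while $N$ and $sM(s)=\int x^{-s}F(dx)$ are bounded. Thus on this line $Q=O(|s|^q)$, and $|L|$ lies between $|sPH|/(C|s|^q)$ and a polynomial in $|s|$. Therefore $\log|L|$ is Poisson integrable.

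Outside small fixed discs about the zeros of $J$, (3.2) and Stirling's formula give $\log|L(s)|\le C|s|\log(2+|s|)$. The maximum principle extends this bound to the discs.

By Lemma 3.1, $L$ is of bounded type, and hence so is $Q$. Fact 3 now gives

$$|M(s)|\le C\,\frac{|s|^{q-1}T^{\operatorname{Re}s}}{|J(s)|},\qquad\operatorname{Re}s\ge1.\tag{3.6}$$

Suppose that there are no poles. The Mellin integral of a nonnegative function converges up to its first real singularity (Widder, 1941, Chapter II). Hence $F(x)x^{-s}\le sM(s)\le CT^s$ for all real $s\ge1$. Then $F(x)=0$ for $x<1/T$, contrary to assumption. So there are poles. By Lemmas 3.4 and 3.3, the original annihilator has unbounded support.

At a continuity point $x$ of $F$, Mellin inversion gives

$$F(x)=\lim_{V\to\infty}\frac1{2\pi i}\int_{1-iV}^{1+iV}M(s)x^s\,ds .$$

Move the line to $s=\beta(2n+1+it)$, where $n\ge1$. By (3.6) and Stirling's formula the horizontal pieces are $O(1/V)$. Since $|\Gamma(1+it)|\cosh(\pi t/2)\ge1$, on the new line we have

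$$|J(s)|\ge\prod_{j=1}^{2n+1}|j+it|.$$

As $q-1\le1/2$, the integrand there is at most

$$\frac{C\,(Tx)^{(2n+1)\beta}}{(2n)!\,(1+t^2)}$$

in modulus. Its integral tends to zero as $n\to\infty$. Collecting the residues and using (3.6) again, we get

$$F(x)=\sum_{k\ge1}c_kx^{2k\beta},\qquad|c_k|\le\frac{Ck\,T^{2k\beta}}{(2k)!}.$$

The identity extends to all $x$ by right continuity. This is (2.2). ∎

### Return to the windows

For use in Section 4 we allow the competing pair to be *defective*. This means that $F_1$ is a distribution on $(0,\infty)$ with mean $\mu_1\le1$, and $G_1$ has mass at most one. We keep the definition $F_{1,e}(t)=\int_0^t(1-F_1)$. Formula (2.1) is then still the law of a window, with the missing mass assigned to $Y=\infty$. Proper pairs are a special case.

The next lemma says that a burst of short lifetimes selects the fastest processes. It is an argument of the kind known as identification at infinity (Chamberlain, 1986).

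**LEMMA 3.5.** *Let $(F,G)$ be a possibly defective pair with $G\ne0$, and let $\delta>0$. Suppose that $F$ has no dead time or that $\tau=\infty$. Then there are events of positive probability,*

$$E_j=\{Y\le\delta,\ X_1\le x_j,\dots,X_{n_j}\le x_j\},\qquad n_jx_j\le\delta,$$

*conditionally on which $\theta\to\tau$ in probability.*

**PROOF.** Fix $0<a<a'<\tau$. Suppose first that there is no dead time. For $n=\lfloor\delta/x\rfloor$, monotonicity shows that the corresponding event $E$ satisfies

$$P(\theta\le a\mid E)\le\frac1{G([a',\infty))}\Big\{\frac{F(ax)}{F(a'x)}\Big\}^n .$$

If $\log F(a'x)-\log F(ax)$ were $O(x)$, summation along a geometric sequence would give $F(0+)>0$. So the bound can be made arbitrarily small.

If there is a dead time and $\tau=\infty$, take $n=1$ and $x\le\delta$ with $F(ax)=0$. In both cases let $a\uparrow\tau$. ∎

**LEMMA 3.6.** *Let $(F,G)$ be as in Theorem 1, and let $p_{F_1,G_1}=p_{F,G}$ for a possibly defective pair. Put $\tau_1=\sup\operatorname{supp}G_1$. Then there is a $c>0$ such that*

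$$\tau_1=c\tau,\qquad F_1(cx)=F(x)\quad(x<b\tau),\tag{3.7}$$

*and $c=\mu_1$ if $\tau=\infty$. If $\tau<\infty$ or $F$ is not exceptional, then $G=c\tilde G_1$, where $\tilde G_1$ is the image of $G_1$ under $\theta\mapsto\theta/c$.*

**PROOF.** Take $2\delta<b$, and take the events $E_j$ of Lemma 3.5 for one of the pairs. For $t<b-2\delta$, the number

$$P(X_{n_j+1}\le t\mid E_j)\tag{3.8}$$

is the same under both pairs. If the chosen pair has unbounded speeds, (3.8) tends to one for every such $t>0$. This is impossible under a pair with bounded speeds. Hence $\tau$ and $\tau_1$ are both finite or both infinite.

*Both finite.* Since (2.1) is positive, $F_1$ has no dead time, so Lemma 3.5 applies to both pairs. With the events chosen for $(F,G)$, the lower limit of (3.8) is at least $F(\tau t-)$, while (3.8) never exceeds $F_1(\tau_1t)$. Interchange the pairs, use right continuity, and let $\delta\downarrow0$. This gives $F(\tau t)=F_1(\tau_1t)$ for $t<b$, which is (3.7).

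*Both infinite.* Fix $m$, and consider the $m$ lifetimes that follow $X_{n_j}$. Let $D_j$ be the event that their sum is less than $b-2\delta$, and let $Z_j$ be the first of them divided by their average.

The probabilities $P(D_j,\ Z_j\in\cdot\mid E_j)$ are determined by the window, and $P(D_j\mid E_j)\to1$. Moreover, the speed cancels from $Z_j$. Its law given $E_j$ is therefore that of $\xi_1/\bar\xi_m$ for an iid sample $\xi_1,\dots,\xi_m$ from the baseline distribution. So this law is the same for $F$ and $F_1$. As $m\to\infty$, the law of large numbers gives (3.7) with $c=\mu_1$.

In both cases (3.7) implies $F_{1,e}(cx)=cF_e(x)$ for $x<b\tau$. By (2.1), the finite signed measure

$$F_e(\theta b/2)\,(G-c\tilde G_1)(d\theta)$$

satisfies (3.1) with $\delta=b/3$. If $\tau<\infty$ or $F$ is not exceptional, Theorem 2 shows that it is zero. Since $F_e>0$ on $(0,\infty)$, we get $G=c\tilde G_1$. ∎

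**PROOF OF THEOREM 1.** Apply Lemma 3.6. If $\tau=\infty$, then $c=\mu_1=1$. If $\tau<\infty$, then $G=c\tilde G_1$, and comparison of total masses gives $c=1$. Both assertions follow. ∎

## 4. Some practical considerations

### 4.1 A consistent estimator

Let $\hat p_K(y,x_1,\dots,x_k)$ be the fraction of the $K$ windows in which the event in (2.1) occurs. For a function $f$ of such arguments, let

$$\|f\|^2=\sum_{k\ge0}2^{-k}\times\big(\text{average of }f^2\text{ over the simplex }y+x_1+\dots+x_k<b\big).$$

Choose $(\hat F,\hat G)$ to minimize $\|\hat p_K-p_{\hat F,\hat G}\|$, to within $1/K$, over pairs of distributions on $(0,\infty)$ in which $\hat F$ has mean one. No smoothing parameter is involved.

**THEOREM 3.** *Let $F$ have mean one and no dead time. The following hold with probability one.*

(i) *If $\tau=\infty$ and $F$ is not exceptional, then $\hat F\to F$ and $\hat G\to G$ weakly.*

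(ii) *Suppose that $\tau<\infty$, that $G$ is concentrated on $[\theta_0,\infty)$ for a known $\theta_0>0$, and that $\hat G$ is restricted in the same way. Then $\hat G\to G$ weakly, and $\hat F(x)\to F(x)$ at all continuity points $x<b\tau$.*

**PROOF.** Write $p=p_{F,G}$. The strong law, Fubini's theorem and bounded convergence give $\|\hat p_K-p\|\to0$ almost surely. It therefore suffices to consider a nonrandom sequence $(F_n,G_n)$ for which $p_n=p_{F_n,G_n}$ tends to $p$ in norm.

Every subsequence has a further subsequence along which:

- $p_n\to p$ almost everywhere;
- $F_n\to F_1$ weakly on $[0,\infty)$, where $F_1$ has mean $\mu_1\le1$;
- $G_n\to G_1$ vaguely on $(0,\infty)$.

Fix $y<b$ and put $\pi_n(d\theta)=F_{n,e}(\theta y)G_n(d\theta)$. Since $F_{n,e}(t)\le t$ and $F_n(2)\ge1/2$,

$$\pi_n((0,\varepsilon])\le\varepsilon y,\qquad\pi_n([2/x,\infty))\le2p_n(y,x).$$

By monotonicity and almost everywhere convergence, $\limsup_np_n(y,x)\to0$ as $x\downarrow0$. So the $\pi_n$ are tight on $(0,\infty)$. As $F_{n,e}\to F_{1,e}$ locally uniformly, they converge weakly to $F_{1,e}(\theta y)G_1(d\theta)$.

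It follows that $p=p_{F_1,G_1}$ almost everywhere, and hence everywhere by right continuity. Letting $x\downarrow0$ in $p(y,x)$ gives $F_1(0)p(y)=0$, so $F_1(0)=0$. Thus $(F_1,G_1)$ is a possibly defective pair, and Lemma 3.6 gives $G=c\tilde G_1$.

In case (i), $c=\mu_1\le1$ and $G_1$ has mass at most one, so $c=1$.

In case (ii), $F_{n,e}(\theta y)\ge F_{n,e}(\theta_0y)$ on the support of $G_n$, and the right side has a positive limit. Hence the $G_n$ are tight and $G_1$ has mass one. Again $c=1$.

Every subsequential limit is therefore as asserted. ∎

### 4.2 A note on checking the model

So far the processes have differed only in speed. We now compare this model with an unrestricted population, in which each stationary renewal process has its own random lifetime distribution $F^\circ$, with finite mean $\mu^\circ$.

**THEOREM 4.** *Let $F$ have mean one and no dead time, and suppose that $\tau<\infty$ or $F$ is not exceptional. Suppose that an unrestricted population gives the same law to the window as $(F,G)$. Then for every $t<b/2$ and every measurable set $B$ of functions on $[0,t]$,*

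$$E\Big[\frac1{\mu^\circ}\,1\{F^\circ|_{[0,t]}\in B\}\Big]=\int\theta\,1\{F(\theta\,\cdot)|_{[0,t]}\in B\}\,G(d\theta).$$

*In particular, $F^\circ$ almost surely agrees on $[0,t]$ with a rescaling of $F$.*

The proof uses completeness to recover multiplication operators, an idea familiar from Hu and Schennach (2008). Here the completeness is supplied by Theorem 2.

**PROOF.** Choose $0<\delta\le t$ with $2t+3\delta<b$. Weight the two populations by the probability of a failure before $\delta$, that is, by $F_e(\theta\delta)$ and by $\int_0^\delta(1-F^\circ)/\mu^\circ$. Call the resulting finite measures $\pi$ and $\pi^\circ$. Then

$$\int\prod F(\theta x_i)\,d\pi=\int\prod F^\circ(x_i)\,d\pi^\circ\qquad\text{if }\sum x_i\le2t+2\delta.\tag{4.1}$$

By Theorem 2, the products with $\sum x_i\le\delta$ span a dense subspace of $L^2(\pi)$. By (4.1), the map $\prod F(\theta x_i)\mapsto\prod F^\circ(x_i)$ on these products extends to a linear isometry $W:L^2(\pi)\to L^2(\pi^\circ)$ with $W1=1$.

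For $x\le t$, expanding the squares and using (4.1) gives

$$\|F^\circ(x)Wu-Wv\|=\|F(\theta x)u-v\|.$$

This holds first for $u,v$ in the dense subspace, and then for all $u,v$ by continuity. Hence $W\{F(\theta x)u\}=F^\circ(x)Wu$.

By iteration, (4.1) holds for any number of arguments $x_i\le t$, whatever their sum. Mixed moments determine the joint laws of bounded variables, so the restrictions to $[0,t]$ have the same law under $\pi$ and $\pi^\circ$. Finally, divide by $\int_0^\delta(1-F^\circ)$, which is a positive function of the restriction. ∎

The limit $b/2$ cannot be raised. Suppose that $F$ has a positive continuous density. To the lifetime density of each process add, with a fair random sign, a small function supported in $(b/2,b)$ with integral and first moment zero. At most one argument in (2.1) exceeds $b/2$, so the perturbation averages out.

## 5. A few applications

(i) In Vardi's vehicle example, let $F$ govern component life in miles, and suppose that each vehicle is driven at its own constant, unrecorded rate. If $F$ has no dead time and is not exceptional, the failure dates identify the distribution of the driving rates up to the unit of distance. They also identify $F$, in that unit, up to the greatest mileage covered in a window.

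(ii) In a study of recurrent seizures, one may ask whether apparent clustering occurs within patients or only reflects differences between their rates. Mixed Poisson processes correspond to an exponential $F$. By Theorem 4, no population of stationary renewal processes can imitate them unless almost every patient's lifetime distribution is exponential on $[0,b/2)$.

(iii) Follow-up often differs between subjects and is related to their event rates. Suppose that the pairs $(\theta_i,b_i)$ are iid with any joint law, that $b_i$ is recorded, and that the model holds given the pair. Rescaling each window to unit length gives our model with speeds $\theta_ib_i$. The theorems then apply to $F$ and the law of $\theta_ib_i$, without independence between speed and follow-up.

**Final remark.** We have proved identification and consistency, but no rate of convergence. Lemma 3.5 relies on rare events, so the far tail of $F$ should be expected to need very large samples when fast processes are scarce. For an exceptional $F$ and unbounded speeds, we have not determined which particular $G$ remain identified.

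## APPENDIX: PROOF OF LEMMA 3.1

Take the half-plane to be $\operatorname{Im}z\ge0$. With $B$ and $U$ as in Fact 3, the function

$$v=\log|f|-\log|B|-U$$

is harmonic. It tends to zero at every boundary point. This is clear where $f\ne0$. At a real zero $z_0$, first remove the factors $z-z_0$, noting that $\log|z-z_0|$ is the Poisson integral of its own boundary values. By reflection,

$$v(re^{i\phi})=\sum_{n\ge1}a_nr^n\sin n\phi\qquad\text{for all }r.$$

Write $I_r(u)=\int_0^\pi u(re^{i\phi})\sin\phi\,d\phi$. For the Green function with pole $\zeta$ and the Poisson kernel with pole $t$, the values of $I_r$ are, respectively,

$$\pi\operatorname{Im}\zeta\,\min(r/|\zeta|^2,1/r)\qquad\text{and}\qquad\tfrac12\min(r/t^2,1/r).$$

The Blaschke condition and Poisson integrability therefore give $I_r(-\log|B|)+I_r(|U|)=O(r)$. With the growth assumption this yields $I_r(v^+)=O(r^{3/2})$. Since $I_r(v)=\pi a_1r/2$, we also have $I_r(|v|)=O(r^{3/2})$.

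Finally, $|\sin n\phi|\le n\sin\phi$ on $[0,\pi]$, so

$$|a_n|r^n\le\frac{2n}\pi I_r(|v|).$$

Hence $a_n=0$ for $n\ge2$, and $v=a_1\operatorname{Im}z$. This is the third condition of Fact 3. ∎
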